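# Coalescing Targets and Optimal Waveform Conditions for MIMO Radars With Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a MIMO radar with matrix completion (MC), the transmit waveforms determine the coherence of the row space of the data matrix. Existing waveform conditions control this coherence only for separated targets. This paper removes the separation requirement for uniform linear transmit arrays and orthogonal waveforms. We prove that the projector onto any $K$ steering vectors is dominated by a positive mixture of projectors onto single clusters of coalescing targets, with trace $O(K)$. Hence, for every waveform, the worst coherence over all scenes in one range bin, with any number of targets at any angles, equals the worst coherence $\mu^{\rm c}$ of one cluster up to an absolute constant. This yields a waveform condition that is necessary and sufficient up to that constant and can be checked with FFTs. The bound also extends across range bins. After multiplication by a random sign code, any orthogonal waveform of length $N$ has, with high probability, coherence $O(\mu^{\rm c})$ for all scenes of up to $cN/(\mu^{\rm c}\log^5N)$ slow targets, with arbitrary angles and arbitrary integer delays shorter than the pulse. A constant-modulus waveform with bounded $\mu^{\rm c}$ is given.**

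***Index Terms*—Coherence, matrix completion, multiple-input multiple-output (MIMO) radar, Vandermonde matrices, waveform design.**

## I. Introduction

A colocated MIMO radar transmits orthogonal waveforms and estimates target parameters from the echoes collected across a receive array [1]. When the targets are few, the echoes form a low-rank matrix. A MIMO-MC radar samples only part of this matrix and completes it at a fusion center [2]. Recovery guarantees depend on the coherence of its singular spaces [3], and one of these spaces is shaped by the transmit waveforms.

Sun and Petropulu [4] posed the resulting design problem. They proposed that every snapshot of the waveforms across the transmit array have a flat spectrum. Their coherence bound, like that of [5], involves the smallest singular value of the steering matrix, so it becomes void when targets approach each other. Their design also assumes one range bin, and they left a design for different range bins to future work.

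A waveform is chosen before the scene is known. The designer therefore needs its worst coherence over all scenes. For $K$ targets this is a nonconcave maximization over $K$ angles, which may form clusters of any size on many scales. Results on clustered Vandermonde matrices, such as [6], require gaps between clusters and have constants that depend on the cluster sizes. Separation-free inequalities for exponential sums [7]–[9] bound point values, which correspond to snapshots with a single active antenna. The reproducing filters of [10] handle arbitrary frequencies, but they treat the ends of the interval by a multiscale splitting that costs a logarithm. To our knowledge, no earlier result determines the worst coherence of an arbitrary waveform.

We show that, up to an absolute constant, the worst scene in one range bin is a single cluster of coalescing targets, whatever the waveform. This follows from a matrix inequality for Vandermonde projectors (Theorem 1). It reduces the search over scenes to one angle and one cluster size, and gives the optimal waveform conditions up to a constant (Theorem 2). The flat spectrum of [4] is the first of these conditions. We then exhibit a constant-modulus waveform that meets all of them (Theorem 3). Finally, a random sign code extends the bound to arbitrary range bins, for a number of targets within logarithmic factors of the pulse length when the cluster coherence is bounded (Theorem 4).

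The proof removes the targets with a rational filter, in the spirit of [10]. What remains at the two ends of the array is estimated with a form of Cohn's inequality for rational functions [11]. The estimate behind Theorem 3 is a finite-array counterpart of Pekarskii's Bernstein inequality [12]. Theorem 4 uses the chaining bound of [13]. Related guarantees for random probing signals assume a grid [14], [15] or a minimum separation [16].

Section II describes the model. Section III proves the waveform conditions, Section IV gives a design, and Section V treats different range bins. Section VI concludes. Four lemmas are proved in the Appendix.

*Notation:* We write $e(x)=e^{\mathrm j2\pi x}$. Spatial frequencies lie in $\mathbb R/\mathbb Z$, where $|x|$ is the distance to zero. The unit circle $\mathbb T$ carries normalized measure. A vector $\mathbf x\in\mathbb C^M$ is identified with $x(z)=\sum_{m=0}^{M-1}x_mz^m$, so its Euclidean norm is its $L^2(\mathbb T)$ norm. Its conjugate reversal $\mathbf x^\#$ has entries $\overline{x_{M-1-m}}$. The orthogonal projector onto $E$ is $\mathbf P_E$, and $\preceq$ is the positive semidefinite order. The letters $C,c$ denote positive absolute constants that may change between occurrences.

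## II. Background

### A. Matrix Completion

The coherence of a $K$-dimensional subspace $V\subset\mathbb C^N$ is [3]

$$\mu(V)=\frac NK\max_n\|\mathbf P_V\mathbf e_n\|^2\ge1, \tag{1}$$

where $\mathbf e_n$ is a coordinate vector. If both singular spaces of a real $n\times n$ matrix of rank $K$ have coherence at most $\mu$, nuclear norm minimization recovers it with high probability from $O(\mu Kn\log n)$ random entries. This order is optimal in the worst case [17], [18]. A constant bound on the coherence is therefore the natural design goal.

### B. MIMO-MC Radar

We use the narrowband, slow-target model of [4]. The transmit array has $M\ge2$ antennas at half-wavelength spacing. The waveform matrix $\mathbf S\in\mathbb C^{N\times M}$ satisfies $\mathbf S^H\mathbf S=\mathbf I_M$. A target at angle $\theta$ has spatial frequency $\alpha=\frac12\sin\theta$ and steering vector $\mathbf a(\alpha)=[e(-m\alpha)]_{m=0}^{M-1}$.

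For $K\le M$ targets in one range bin with distinct frequencies, the noise-free data matrix is

$$\mathbf W=\mathbf B\mathbf D\mathbf A^T\mathbf S^T,\qquad \mathbf A=[\mathbf a(\alpha_1),\dots,\mathbf a(\alpha_K)]. \tag{2}$$

Here $\mathbf B$ is the receive steering matrix, and the diagonal matrix $\mathbf D$ holds the reflection coefficients and Doppler phases.

Let $E$ be the range of $\mathbf A$ and put $V=\mathbf SE$. If $\mathbf{BD}$ has rank $K$, then $V$ is the conjugate of the right singular space of $\mathbf W$. The left singular space is then independent of $\mathbf S$, and we do not study it. With the conjugated snapshots $\mathbf s_n=\mathbf S^H\mathbf e_n$,

$$\mu(V)=\frac NK\max_n\|\mathbf P_E\mathbf s_n\|^2. \tag{3}$$

We denote by $\mu^\star(\mathbf S)$ the supremum of (3) over all $K\le M$ and all distinct frequencies.

## III. Coherence of $\mathbf W$ and Optimal Waveform Conditions

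### A. Clusters of Coalescing Targets

Let $k\le M$ frequencies tend to $\alpha$. Divided differences of their steering vectors converge to derivatives, so their span converges to

$$E_{k,\alpha}=\{[q(m)e(-m\alpha)]_{m=0}^{M-1}:\ q\text{ a polynomial of degree less than }k\}. \tag{4}$$

We call this space a *cluster* and write $\mathbf P_{k,\alpha}$ for its projector. It is invariant under $\mathbf x\mapsto\mathbf x^\#$, so $\|\mathbf P_{k,\alpha}\mathbf x^\#\|=\|\mathbf P_{k,\alpha}\mathbf x\|$.

Let $p_0,\dots,p_{M-1}$ be the orthonormal polynomials on $\{0,\dots,M-1\}$, known as the discrete Chebyshev polynomials. Using them as tapers, define

$$S_n^{(i)}(\alpha)=\sum_{m=0}^{M-1}p_i(m)[\mathbf S]_{nm}\,e(-m\alpha). \tag{5}$$

Then $\|\mathbf P_{k,\alpha}\mathbf s_n\|^2=\sum_{i<k}|S_n^{(i)}(\alpha)|^2$. The *cluster coherences* of $\mathbf S$ are

$$\mu_k^{\rm c}=\max_{n,\alpha}\frac Nk\sum_{i<k}|S_n^{(i)}(\alpha)|^2,\qquad \mu^{\rm c}=\max_{k\le M}\mu_k^{\rm c}. \tag{6}$$

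### B. The Coherence of $\mathbf W$

We first state four lemmas. The first groups an arbitrary scene, with no gaps required between the groups.

*Lemma 1:* Let $\alpha_1,\dots,\alpha_K$ be distinct and let $\lambda\ge K$. They can be covered by disjoint arcs, with lengths $h_g$, midpoints $\beta_g$ and $k_g\ge1$ frequencies each, such that

$$\sum_gh_g\le\frac{CK}\lambda,\qquad \sum_g\frac{k_gh_g}{(h_g+|x-\beta_g|)^2}\le36\lambda\quad\text{for all }x. \tag{7}$$

The second supplies a notch filter for one group.

*Lemma 2:* For $t_1,\dots,t_k\in[0,1/10]$, there is a polynomial $q$ of degree less than $k$ such that $\phi(t)=q(t)/(1+t)^{2k}$ satisfies $\phi(t_i)=1$ for all $i$, and $0\le\phi(t)\le\min\{2,C/(1+t)\}$ for $t\ge0$.

On the unit disc, let $d\sigma=\frac2\pi\log(1/|z|)\,dA$, where $dA$ is area. The functions $(m+1)z^m$ are orthonormal in $L^2(\sigma)$. Hence, for $s,u$ analytic on the closed disc,

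$$\langle s,u\rangle=\int(zs)'\,\overline{(zu)'}\,d\sigma. \tag{8}$$

For nonzero points $w_1,\dots,w_J$ of the open disc, possibly repeated, put

$$\Theta(z)=\prod_{i}\frac{z-w_i}{1-\bar w_iz},\qquad \mathcal K=\Big\{\frac{q(z)}{\prod_i(1-\bar w_iz)}:\deg q<J\Big\}.$$

On $\mathbb T$ we have $z\Theta'/\Theta=|\Theta'|=\sum_i(1-|w_i|^2)/|1-\bar w_iz|^2$.

*Lemma 3:* For $u=\sum_mu_mz^m\in\mathcal K$ and any polynomial $s$,

$$\sum_m(m+1)|u_m|^2\le\max_{\mathbb T}|\Theta'|\,\|u\|^2, \tag{9}$$

$$|\langle s,u\rangle|^2\le8\|u\|^2\int|(zs)'|^2(1-|\Theta|^2)^{3/4}\,d\sigma. \tag{10}$$

Finally, for $r\ge1$, define a region tangent to $\mathbb T$ at $e(\beta)$ and the energy of $\mathbf s$ in it:

$$\Omega_{r,\beta}=\{|z|<1:\ M|z-e(\beta)|^2\le r^2(1-|z|)\},\qquad H_{r,\beta}(\mathbf s)=\int_{\Omega_{r,\beta}}|(zs)'|^2d\sigma. \tag{11}$$

*Lemma 4:* With $k(l)=\min\{M,\lceil2^lr\rceil\}$, every $\mathbf s\in\mathbb C^M$ satisfies

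$$H_{r,\beta}(\mathbf s)\le28\sum_{l\ge0}4^{-l}\|\mathbf P_{k(l),\beta}\,\mathbf s\|^2. \tag{12}$$

The main result follows.

*Theorem 1 (Cluster Principle):* *Let $E\subset\mathbb C^M$ be spanned by $K\le M$ steering vectors with arbitrary distinct real frequencies. There is a positive measure $\nu$ on the pairs $(k,\alpha)$, $1\le k\le M$, such that*

$$\mathbf P_E\preceq\int\mathbf P_{k,\alpha}\,d\nu,\qquad \int k\max\{1,k/K\}^{1/4}\,d\nu\le CK. \tag{13}$$

Taking traces shows that any dominating mixture has $\int k\,d\nu\ge K$. Thus (13) is optimal up to $C$.

*Proof of Theorem 1:* If $K>c_0M$, for a constant $c_0$ fixed below, use $\mathbf P_E\preceq\mathbf I=M\int\mathbf P_{1,\alpha}\,d\alpha$. For $K\le c_0M$ the proof has three parts. We construct a filter, use it to split the elements of $E$, and compare the pieces with clusters.

*1) Construction of the Filter:* Apply Lemma 1 with $\lambda=\varepsilon M$, and put

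$$\rho_g=10h_g,\quad r_g=M\rho_g,\quad \omega_g=e(\beta_g),\quad w_g=(1-\rho_g)\omega_g.$$

Form $\Theta$ and $\mathcal K$ from the points $w_g$, each repeated $2k_g$ times. On $\mathbb T$,

$$|1-\bar w_gz|^2=\rho_g^2\,(1+t_g(z)),\qquad t_g(z)=(1-\rho_g)|z-\omega_g|^2/\rho_g^2.$$

As long as all $\rho_g\le1/2$, the second bound in (7) gives $|\Theta'|\le C\varepsilon M$ on $\mathbb T$. At $x=\beta_g$ it also gives $k_g\le36\varepsilon Mh_g$. Choose $\varepsilon$ small, and then $c_0\le\varepsilon$ small, so that

$$\rho_g\le\tfrac12,\qquad \max_{\mathbb T}|\Theta'|\le\frac M{50},\qquad 1\le k_g\le r_g,\qquad \sum_gr_g\le CK. \tag{14}$$

If $\alpha_i$ lies in arc $g$, then $t_g(e(\alpha_i))\le\pi^2/100<1/10$. Let $\phi_g$ be the function of Lemma 2 for these $k_g$ values, and set

$$R(z)=\prod_g\big(1-\phi_g(t_g(z))\big).$$

On $\mathbb T$ we have $|R|\le1$ and $|1-R|^2\le2\sum_g\phi_g(t_g)$. Since $\int_{\mathbb T}(1+t_g)^{-1}\le\rho_g$,

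$$\int_{\mathbb T}|1-R|^2\le CK/M. \tag{15}$$

Each $\phi_g(t_g)$ is a polynomial of degree at most $2k_g$ in

$$\frac1{1+t_g(z)}=\frac{\rho_g^2z}{(1-\bar w_gz)(z-w_g)}.$$

Thus $R$ is rational and bounded at infinity. Its only poles are $w_g$ and $1/\bar w_g$, of order at most $2k_g$, and it vanishes at every $e(\alpha_i)$.

*2) Splitting of an Element of $E$:* Let $\mathbf f=\sum_ic_i\mathbf a(\alpha_i)$. Summing geometric series gives $f=F_1-z^MF_2$, where

$$F_1=\sum_i\frac{c_i}{1-e(-\alpha_i)z},\qquad F_2=\sum_i\frac{c_i\,e(-M\alpha_i)}{1-e(-\alpha_i)z}.$$

The zeros of $R$ cancel these poles. Hence $G_1=RF_1$ and $G_2=RF_2$ vanish at infinity and have only the poles allowed for $R$. By partial fractions, each such function $G$ equals $u+\bar z\bar v$ on $\mathbb T$, with $u,v\in\mathcal K$. The two terms carry its nonnegative and negative Fourier coefficients, respectively.

By (9) and (14), the coefficients of $G$ with index $|m|\ge M/2$ have norm at most $\|G\|/5$. The index sets $|m|<M/2$ and $|m-M|<M/2$ are disjoint, so

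$$|\langle G_1,z^MG_2\rangle|\le\tfrac25\|G_1\|\|G_2\|.$$

It follows that

$$\|f\|^2\ge\|Rf\|^2=\|G_1-z^MG_2\|^2\ge\tfrac35\big(\|G_1\|^2+\|G_2\|^2\big).$$

This bound does not involve the coefficients $c_i$, which may be arbitrarily large.

Now pair $f=(1-R)f+G_1-z^MG_2$ with $\mathbf s\in\mathbb C^M$. Only the nonnegative part $u_1$ of $G_1$ and the negative part $\bar z\bar v_2$ of $G_2$ contribute. Since $s^\#=z^{M-1}\bar s$ on $\mathbb T$,

$$|\langle f,s\rangle|\le\|f\|\,\|(1-R)s\|+|\langle s,u_1\rangle|+|\langle s^\#,v_2\rangle|, \tag{16}$$

where $u_1,v_2\in\mathcal K$ have norm at most $2\|f\|$.

*3) Comparison With Clusters:* For $|z|<1$ we have $|z-\omega_g|\le2|1-\bar w_gz|$, and so

$$1-\Big|\frac{z-w_g}{1-\bar w_gz}\Big|^2=\frac{(1-|w_g|^2)(1-|z|^2)}{|1-\bar w_gz|^2}\le\frac{16\rho_g(1-|z|)}{|z-\omega_g|^2}.$$

Using $k_g\le r_g$ and the subadditivity of $\min\{1,x\}^{3/4}$, we obtain

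$$(1-|\Theta|^2)^{3/4}\le\sum_g\min\Big\{1,\frac{32r_g^2(1-|z|)}{M|z-\omega_g|^2}\Big\}^{3/4}\le C\sum_g\sum_{l\ge0}2^{-3l/2}\,1_{\Omega_{2^lr_g,\beta_g}}.$$

Insert this in (10), apply the result to (16), and maximize over unit vectors $\mathbf f\in E$. This gives

$$\|\mathbf P_E\mathbf s\|^2\le3\int_{\mathbb T}|1-R|^2|s|^2+C\sum_g\sum_{l\ge0}2^{-3l/2}\Big(H_{2^lr_g,\beta_g}(\mathbf s)+H_{2^lr_g,\beta_g}(\mathbf s^\#)\Big). \tag{17}$$

Since $|s(e(\alpha))|^2=M\|\mathbf P_{1,\alpha}\mathbf s\|^2$, the first term is a mixture of clusters of size one. Its total weight is at most $CK$ by (15).

By Lemma 4, the second term is at most a mixture of clusters of sizes $\min\{M,\lceil2^{l+l'}r_g\rceil\}$, with weights $C2^{-3l/2}4^{-l'}$. Because $1\le r_g\le CK$, their contribution to the second integral in (13) is at most

$$C\sum_gr_g\sum_{l,l'\ge0}2^{-3l/2}\,4^{-l'}\,2^{5(l+l')/4}\le CK.$$

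Neither mixture depends on $\mathbf s$, which proves (13). □

*Theorem 2 (Optimal Waveform Conditions):* *For every orthogonal waveform matrix $\mathbf S$, with all targets in one range bin,*

$$\mu^{\rm c}\le\mu^\star(\mathbf S)\le C\mu^{\rm c}. \tag{18}$$

*More precisely, every scene of $K\le M$ targets satisfies*

$$\mu(V)\le C\max_{k\le M}\ \min\{1,K/k\}^{1/4}\,\mu_k^{\rm c}. \tag{19}$$

*Proof of Theorem 2:* Every cluster is a limit of scenes, which gives the lower bound. By (13) and (6),

$$N\|\mathbf P_E\mathbf s_n\|^2\le\int k\,\mu_k^{\rm c}\,d\nu.$$

The second part of (13), together with (3), now gives (19) and hence the upper bound. □

*Remarks*

*1) Relation to Flat Spectra:* By (18), the condition

$$\frac1k\sum_{i<k}|S_n^{(i)}(\alpha)|^2\le\frac\mu N\qquad\text{for all }n,\ k,\ \alpha \tag{20}$$

is necessary for $\mu^\star\le\mu$ and sufficient for $\mu^\star\le C\mu$. The sum of its left side over $n$ equals one. Thus the case $k=1$, $\mu=1$ is exactly the flat-spectrum condition of [4].

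That case alone does not suffice. The waveform $\mathbf S=\mathbf I_M$ has flat snapshots. However, the Legendre limit $Mp_i(0)^2\to2i+1$ gives $\liminf_{M\to\infty}\mu_k^{\rm c}\ge k$ for every fixed $k$.

*2) Computation:* For any $\mathbf s$, the function $\|\mathbf P_{k,\alpha}\mathbf s\|^2$ is a trigonometric polynomial in $\alpha$ of degree less than $M$. By Bernstein's inequality, its maximum is at most twice its maximum on the grid of spacing $1/(8M)$. Therefore $M$ FFTs of length $8M$ per snapshot determine $\mu^\star(\mathbf S)$ up to an absolute constant.

## IV. Waveform Design Under the Cluster Conditions

The conditions (20) hold if each snapshot has a bounded spectrum on every subarray that reaches an end of the array.

Let $b_0,b_1,\ldots\in\{\pm1\}$ be the Rudin–Shapiro sequence [19], whose use in multitone signals is classical [20]. Each aligned block of length $2^l$ is, up to sign, one of the two Rudin–Shapiro polynomials of that length. Its spectrum is therefore at most $2^{(l+1)/2}$ in modulus. An interval $I$ splits into at most two aligned blocks of each length, so

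$$\Big|\sum_{m\in I}b_me(m\alpha)\Big|\le10\sqrt{|I|}. \tag{21}$$

*Theorem 3 (Constant-Modulus Design):* *Suppose that an orthogonal waveform matrix satisfies*

$$\Big|\sum_{m\in I}[\mathbf S]_{nm}e(-m\alpha)\Big|^2\le\frac{\Lambda|I|}N$$

*for all $n$ and $\alpha$, and every interval $I$ containing $0$ or $M-1$. Then $\mu^{\rm c}\le\mu^\star(\mathbf S)\le C\Lambda$. In particular, for all $N\ge M$, the orthogonal constant-modulus waveform*

$$[\mathbf S]_{nm}=N^{-1/2}\,b_m\,e(nm/N) \tag{22}$$

*has $\mu^\star(\mathbf S)\le C$.*

*Proof of Theorem 3:* Put $\mathbf s=\sqrt{N/\Lambda}\,\mathbf s_n$. On $\mathbb T$, the partial sums of length $l$ of both $s$ and $s^\#$ are at most $\sqrt l$ in modulus. If $K>c_0M$, then $\|\mathbf P_E\mathbf s\|^2\le\|\mathbf s\|^2\le M\le CK$. Otherwise we use (17), whose first term is at most $CK$ by (15).

Write $t=1-|z|$. Consecutive values of $(m+1)|z|^m$ differ by at most $Ce^{-mt/2}$. Summation by parts therefore gives

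$$|(zs)'|\le C\min\{M,1/t\}^{3/2}.$$

The circle $|z|=1-t$ meets $\Omega_{r,\beta}$ in a set of length at most $2\pi r\sqrt{t/M}$. Hence

$$H_{r,\beta}(\mathbf s)\le\frac{Cr}{\sqrt M}\int_0^1\min\{M,1/t\}^3\sqrt t\,\log\frac1{1-t}\,dt\le Cr.$$

The same holds for $\mathbf s^\#$. Now (17) and (14) give $\|\mathbf P_E\mathbf s\|^2\le CK$, which proves the first claim. The columns of (22) are orthonormal, and (21) gives $\Lambda=100$. □

## V. Waveform Design When Targets Fall in Different Range Bins

Let the targets have integer delays $\tau_i\in\{0,\dots,N_1\}$, where $N_1<N$, and put $\tilde N=N+N_1$. We assume that the pairs $(\tau_i,\alpha_i)$ are distinct, with at most $M$ targets in each bin. The matrix $\mathbf C_\tau\in\mathbb C^{\tilde N\times N}$ delays a vector by $\tau$ samples and pads it with zeros. As in [4], the relevant subspace is now

$$V=\operatorname{span}\{\mathbf C_{\tau_i}\mathbf S\mathbf a(\alpha_i)\}\subset\mathbb C^{\tilde N}.$$

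Let $E_\tau$ be the span of the $K_\tau$ steering vectors in bin $\tau$. Then $V$ is the image of the map

$$\mathcal T\mathbf f=\sum_\tau\mathbf C_\tau\mathbf S\mathbf f_\tau,\qquad \mathbf f=(\mathbf f_\tau)_\tau,\quad \mathbf f_\tau\in E_\tau.$$

Spectral conditions alone cannot control $\mu(V)$ here. Take the waveform (22), and targets at $(0,\alpha)$ and $(1,\alpha-1/N)$. Their echoes coincide except at samples $0$ and $N$. For generic $\alpha$ their difference consists of two spikes of equal modulus, so $\mu(V)\ge\tilde N/4$.

The remedy considered in [4, Corollary 1] is zero auto- and cross-correlation at all lags up to $N_1$. This requires $(N_1+1)M$ orthonormal vectors in $\mathbb C^{\tilde N}$, and so forces $N_1\le(N-M)/(M-1)$. The next theorem has no such restriction.

*Theorem 4 (Arbitrary Angles and Range Bins):* *Let $\mathbf S_0$ be any orthogonal waveform matrix with cluster coherence $\mu^{\rm c}$. Put $\mathbf S=\operatorname{diag}(\boldsymbol\epsilon)\mathbf S_0$, where $\boldsymbol\epsilon$ has independent uniform signs. For $0<\delta\le1/2$, let*

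$$K_0=\Big\lfloor\frac{c\,\delta^2N}{\mu^{\rm c}\log^5N}\Big\rfloor.$$

*With probability at least $1-2e^{-\log^4N}$, all scenes described above with $K\le K_0$ targets simultaneously satisfy*

$$(1-\delta)\|\mathbf f\|^2\le\|\mathcal T\mathbf f\|^2\le(1+\delta)\|\mathbf f\|^2\quad\text{for all }\mathbf f, \tag{23}$$

$$\mu(V)\le C\,(1+N_1/N)\,\mu^{\rm c}. \tag{24}$$

The sign code changes neither the orthogonality, the moduli of the entries, nor $\mu^{\rm c}$. Applied to (22), the theorem therefore gives one constant-modulus waveform with bounded coherence for all scenes of up to $cN/\log^5N$ targets. For any waveform, (23) forces $K\le\tilde N<2N$, so this number is optimal up to the logarithmic factor.

*Proof of Theorem 4:* We may assume $K_0\ge1$. We first deduce (24) from (23). We then use Theorem 1 to replace the continuum of scenes by a finite set of atoms, and finish by chaining.

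*1) The Coherence Bound:* Set $\mathbf s_n=\mathbf 0$ outside the pulse. By Theorem 2 and the Cauchy–Schwarz inequality,

$$|[\mathcal T\mathbf f]_n|\le\sum_\tau\|\mathbf P_{E_\tau}\mathbf s_{n-\tau}\|\,\|\mathbf f_\tau\|\le C\sqrt{\mu^{\rm c}K/N}\,\|\mathbf f\|.$$

If (23) holds, then $\dim V=K$ and $\|\mathbf f\|^2\le2\|\mathcal T\mathbf f\|^2$. This gives (24).

*2) A Finite Set of Atoms:* Fix $k\le M$ and a point $\alpha$ of the grid of spacing $1/(8M)$. Multiply the vectors of an orthonormal basis of $E_{k,\alpha}$ by random signs, and mix them with the unitary DFT of size $k$. Each resulting vector $\mathbf y$ has the property that $[\mathbf S_0\mathbf y]_n$ is a Rademacher sum of variance at most $\mu^{\rm c}/N$. Hoeffding's inequality and a union bound over $kN\le N^2$ values yield an orthonormal basis with

$$\|\mathbf S_0\mathbf y\|_\infty\le C\sqrt{\mu^{\rm c}\log N/N}. \tag{25}$$

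Let $\mathcal A$ be the union of these bases over $k$ and $\alpha$, so that $|\mathcal A|\le8M^3$.

Suppose $|\langle\mathbf s,\mathbf y\rangle|\le1$ for all $\mathbf y\in\mathcal A$. Then $\|\mathbf P_{k,\alpha}\mathbf s\|^2\le k$ on the grid, and it is at most $2k$ everywhere by Remark 2. Theorem 1 gives $\|\mathbf P_{E_\tau}\mathbf s\|^2\le CK_\tau$. By duality, each $\mathbf f_\tau$ is a linear combination of elements of $\mathcal A$ whose coefficients have $\ell_1$ norm at most $C\sqrt{K_\tau}\|\mathbf f_\tau\|$. For $\|\mathbf f\|=1$, these norms sum to at most $C\sqrt{K_0}$.

*3) Covering Numbers:* We have $\mathcal T\mathbf f=\mathbf X_{\mathbf f}\boldsymbol\epsilon$, where

$$\mathbf X_{\mathbf f}=\sum_\tau\mathbf C_\tau\operatorname{diag}(\mathbf S_0\mathbf f_\tau),\qquad \|\mathbf X_{\mathbf f}\|_F=\|\mathbf f\|.$$

Let $\mathcal X$ be the symmetric set of these matrices over all admissible scenes and all unit $\mathbf f$. By part 2, $\mathcal X$ lies in the convex hull of the matrices $C\sqrt{K_0}\,\mathrm j^l\,\mathbf C_\tau\operatorname{diag}(\mathbf S_0\mathbf y)$, with $0\le l\le3$ and $\mathbf y\in\mathcal A$. There are at most $32N^4$ of these vertices. By (25), each has spectral norm at most

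$$\eta=C\sqrt{K_0\,\mu^{\rm c}\log N/N}.$$

We use Maurey's empirical method. For $\tilde N\times N$ matrices and independent signs $\xi_i$, [21, Theorem 4.1.1] gives

$$\mathbb E\Big\|\sum_i\xi_i\mathbf Y_i\Big\|\le\Big(2\log(\tilde N+N)\sum_i\|\mathbf Y_i\|^2\Big)^{1/2}.$$

By symmetrization, each element of $\mathcal X$ is therefore within $C\eta\sqrt{\log N/J}$ of an average of $J$ vertices. The covering numbers in spectral norm satisfy

$$\log\mathcal N(u)\le C\eta^2u^{-2}\log^2N,\qquad 0<u\le\eta.$$

A volume comparison in real dimension at most $2N^2$ also gives $\log\mathcal N(u)\le2N^2\log(1+2/u)$. The spectral radius $d_2=\sup_{\mathcal X}\|\mathbf X\|$ is at most $\min\{1,\eta\}$. Using the volume bound below $u=N^{-2}$ and the first bound above it, we obtain

$$\int_0^{d_2}\sqrt{\log\mathcal N(u)}\,du\le C\eta\log^2N.$$

*4) Chaining:* Talagrand's functional $\gamma$ of $\mathcal X$ in spectral norm is at most a constant times this integral. For a symmetric set of matrices of unit Frobenius norm, [13, Theorem 1.4] states that

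$$\Pr\Big\{\sup_{\mathcal X}\big|\|\mathbf X\boldsymbol\epsilon\|^2-1\big|\ge C\gamma(\gamma+1)+t\Big\}\le2\exp\Big(-c\min\Big\{\frac{t^2}{d_2^2(\gamma+1)^2},\frac t{d_2^2}\Big\}\Big).$$

By taking the constant in $K_0$ small, we can make $\eta\log^2N$ any prescribed small multiple of $\delta$. The choice $t=\delta/2$ then proves (23) with the stated probability. □

## VI. Conclusions

For a uniform linear transmit array, the worst coherence of any orthogonal waveform over all scenes in one range bin is attained, up to an absolute constant, by one cluster of coalescing targets. The optimal waveform conditions are therefore bounds on tapered spectra of the snapshots, and a constant-modulus waveform meets them. A random sign code carries the bound to arbitrary range bins, for up to $cN/(\mu^{\rm c}\log^5N)$ targets.

The constants have not been optimized. The two-sided bound (18) concerns the worst case over all numbers of targets. For a prescribed $K$ we have the upper bound (19), in which larger clusters are discounted but still appear. Whether clusters of size $O(K)$ suffice remains open, as does the best power of the logarithm in Theorem 4. All results concern the singular space shaped by the waveform. A sample count for MC also requires a bound on the receive-side coherence.

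## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

Put $\kappa_h(x)=h/(h+|x|)^2$, so that $\int\kappa_h\le2$. We assign widths to the frequencies in stages $l=0,1,\dots$. At stage $l$, let $d_i^{(l)}$ be the width of $\alpha_i$ if it has already been assigned, and $2^{-l}$ otherwise. Define

$$Q_l(x)=\sum_i\kappa_{d_i^{(l)}}(x-\alpha_i).$$

Select every half-open dyadic arc of length $2^{-l}$ that contains an unassigned $\alpha_i$ with $Q_l(\alpha_i)\ge\lambda$. Assign the width $2^{-l}$ to all frequencies in these arcs.

The selected arcs are disjoint. The process ends because $Q_l(\alpha_i)\ge2^l$ for unassigned $\alpha_i$. Let $d_i$ be the final widths, so that $d_i^{(l)}=\max\{d_i,2^{-l}\}$, and put $Q(x)=\sum_i\kappa_{d_i}(x-\alpha_i)$.

Fix $x$, and let $i_0$ attain $L=\min_i(d_i+|x-\alpha_i|)$. If $L\ge1$, then $Q(x)\le K\le\lambda$. Otherwise choose $l$ with $L<2^{-l}\le2L$. The frequency $\alpha_{i_0}$ was still unassigned after stage $l$, so $Q_l(\alpha_{i_0})<\lambda$. For every $i$,

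$$d_i^{(l)}+|\alpha_{i_0}-\alpha_i|\le d_i+|x-\alpha_i|+3L\le4(d_i+|x-\alpha_i|).$$

Since $d_i^{(l)}\ge d_i$, it follows that $Q(x)\le16\lambda$. Moving each frequency to the midpoint of its arc increases its term by a factor of at most $9/4$. This proves the second bound in (7).

On an arc selected at stage $l$, we have $Q_l\ge\lambda/4$. Moreover,

$$\kappa_{\max\{h,h'\}}\le C\,\kappa_h*\kappa_{h'},$$

as one sees by integrating the narrower kernel over the centered interval whose length is its width. Hence $Q_l\le C\kappa_{2^{-l}}*Q\le CQ^*$, where $Q^*$ is the Hardy–Littlewood maximal function of $Q$. All selected arcs therefore lie in $\{Q^*\ge c\lambda\}$. By the maximal inequality, this set has measure at most $C\lambda^{-1}\int Q\le CK/\lambda$. □

### B. Proof of Lemma 2

Let $q$ interpolate $F(t)=(1+t)^{2k}$ at $t_1,\dots,t_k$, in the Hermite sense at repeated nodes. A divided difference of $F$ of order $i$ equals $\binom{2k}i(1+t^*)^{2k-i}$ for some $t^*$ in the convex hull of its nodes.

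For $t\ge1/10$, Newton's formula shows that $q$ and the remainder $F-q$ are both nonnegative. Thus $0\le\phi\le1$ there. For $0\le t\le1/10$,

$$|F-q|\le\binom{2k}k(1.1)^k10^{-k}\le1\le F,$$

so $0\le\phi\le2$. For $t\ge5$, Newton's formula gives $q(t)\le4^k(1.1)^{2k}t^{k-1}$. Hence $\phi(t)\le5^kt^{-k-1}\le5t^{-2}$. □

### C. Proof of Lemma 3

The function $v=\Theta\bar z\bar u$ on $\mathbb T$ extends to an element of $\mathcal K$. Differentiating along the circle gives

$$0\le\sum_mm|v_m|^2=\int_{\mathbb T}zv'\bar v=\int_{\mathbb T}(|\Theta'|-1)|u|^2-\sum_mm|u_m|^2,$$

which proves (9).

For (10), put $y=zu$ and $\vartheta=3/4$. In the disc, define

$$G=v-\Theta\bar y,\qquad d=1-|\Theta|^2,\qquad \Psi=|G|^2d^{-\vartheta}.$$

The function $G$ is smooth on the closed disc and vanishes on $\mathbb T$, while $d$ is bounded below by a positive multiple of $1-|z|$. Thus $\Psi\to0$ uniformly at the boundary.

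In Wirtinger notation, with Laplacian $\Delta=4\partial\bar\partial$,

$$\bar\partial G=-\Theta\overline{y'},\qquad \partial\bar\partial G=-\Theta'\overline{y'},\qquad \partial\bar\partial d=-|\Theta'|^2.$$

Write $X=|\partial G|$, $Y=|\bar\partial G|$ and $T=|G||\partial d|/d$. The product rule gives

$$\begin{aligned}d^{\vartheta}\,\partial\bar\partial\Psi\ \ge\ &\big[X^2+Y^2-2\vartheta T(X+Y)+\vartheta(\vartheta+1)T^2\big]\\&+\big[\vartheta|G|^2|\Theta'|^2/d-2|G||\Theta'||y'|\big].\end{aligned}$$

The first bracket equals $(X-\vartheta T)^2+\vartheta(Y-T)^2+(1-\vartheta)Y^2$. The second is at least $-d|y'|^2/\vartheta$. Since $Y^2=(1-d)|y'|^2$, the right side is at least $(\frac14-2d)|y'|^2$. Therefore

$$|y'|^2d^{-3/4}\le\Delta\Psi+8|y'|^2.$$

Multiply by $\frac2\pi\log(\varrho/|z|)$ and integrate over $|z|<\varrho$. By Green's formula and $\Psi(0)\ge0$, the term with $\Delta\Psi$ is at most four times the mean of $\Psi$ on $|z|=\varrho$. This mean tends to zero as $\varrho\to1$. Monotone convergence and (8) give

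$$\int|y'|^2d^{-3/4}\,d\sigma\le8\|u\|^2.$$

The Cauchy–Schwarz inequality in (8) now yields (10). □

### D. Proof of Lemma 4

By modulation we may take $\beta=0$. Let $\psi$ be supported in $\Omega_{r,0}$, with unit norm in $L^2(\sigma)$, and put

$$y_m=(m+1)\int\psi\,\bar z^m\,d\sigma,\qquad m\ge0.$$

Then $\sum_m|y_m|^2\le1$. Moreover, $H_{r,0}(\mathbf s)^{1/2}$ is the supremum of $|\sum_{m<M}s_m\bar y_m|$ over such $\psi$. We have

$$y_m-y_{m-1}=m\int\psi\,(\bar z-1)\,\bar z^{m-1}d\sigma+\int\psi\,\bar z^m\,d\sigma. \tag{26}$$

From $\int|z|^pd\sigma=4/(p+2)^2$ we obtain

$$\int|z|^{2m}(1-|z|)\,d\sigma\le\frac1{(m+1)^3},\qquad \int\frac{|z|^{2m}}{1-|z|}\,d\sigma\le\frac4{2m+1}.$$

The monomials are orthogonal for both of these radial weights. Applying Bessel's inequality to the two terms of (26) gives

$$\sum_{m\ge1}m|y_m-y_{m-1}|^2\le2\int|\psi|^2\frac{|z-1|^2}{1-|z|}\,d\sigma+4\int|\psi|^2(1-|z|)\,d\sigma\le\frac{6r^2}M.$$

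The last step uses $1-|z|\le|z-1|^2/(1-|z|)\le r^2/M$ on $\Omega_{r,0}$.

Let $\mathbf y=(y_0,\dots,y_{M-1})$. The form $\sum_{m=1}^{M-1}m(M-m)|y_m-y_{m-1}|^2$, which is at most $6r^2$, belongs to the self-adjoint operator

$$y_m\mapsto m(M-m)(y_m-y_{m-1})-(m+1)(M-m-1)(y_{m+1}-y_m).$$

This operator maps $m^i$ to $i(i+1)m^i$ plus terms of lower degree. Its eigenvectors are therefore the polynomials $p_i$, with eigenvalues $i(i+1)$. Consequently,

$$\sum_i\Big(1+\frac{i(i+1)}{r^2}\Big)|\langle\mathbf y,p_i\rangle|^2\le7,$$

and the Cauchy–Schwarz inequality gives

$$H_{r,0}(\mathbf s)\le7\sum_i\frac{|\langle\mathbf s,p_i\rangle|^2}{1+i(i+1)/r^2}.$$

If $l$ is the least index with $i<k(l)$, the weight of term $i$ in this sum is at most $4^{1-l}$. This proves (12). □
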